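# The Exact Value of Noisy Side Information in Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much noisy features help to complete a random matrix of large rank $k$. Every row and column may carry its own noisy linear features. The observed entries may form any fixed pattern with $O(k)$ entries per row and column in which two rows, or two columns, share $o(k)$ positions. We prove that the smallest achievable mean squared error is given asymptotically by the unique solution of a system of matrix equations. A message passing algorithm attains this error in time linear in the number of rows and columns. As a consequence, features with any fixed signal-to-noise ratio remove the need for random sampling, expansion and even connectivity. A noiseless matrix can be recovered to arbitrarily small error as soon as the pattern passes the parameter count, for instance with $2k$ entries in each row and column.

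## 1 Introduction

Low rank matrix completion asks for the missing entries of a matrix, given a small sample of them. In most applications the rows and columns also come with *features*, such as user profiles or item descriptions. Perfect features reduce the sample complexity dramatically [15, 22], but real features are noisy.

Chiang, Hsieh and Dhillon [7] asked how the quality of general features should be measured, and how much they help when sampling is not uniform. They measured quality by the trace norm $\mathcal N$ of the part of the matrix that the features fail to explain. For an $n\times n$ matrix, they showed that $O(\min(\mathcal N\sqrt n,\mathcal N^2\log n)/\epsilon^2)$ samples give error $\epsilon$. This is an upper bound for one estimator. If every feature has a constant noise level, then $\mathcal N=\Omega(n)$, and the bound does not improve on the $n^{3/2}$ available without features. It leaves open what the best possible error is, and whether that error can be reached efficiently.

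In this paper we answer both questions for Gaussian latent factors of large rank. Our contributions are the following.

- We identify the right measure of feature quality, a $k\times k$ matrix for each row and column. These matrices solve a system of equations on the observation pattern, and the solution is always unique.
- We prove that this solution gives the optimal error, with its exact constant, on every fixed pattern with $O(k)$ degrees and small overlaps. An efficient algorithm attains that error, so there is no statistical–computational gap.
- We show that with little or no noise, the attainable error is governed by the fraction of parameters that the pattern fails to cover. In particular, $2nk$ entries suffice on every regular pattern with small overlaps.

The exact answer needs assumptions that [7] does not make: the factors are random, the rank is large, and the feature model is known. Our lower bounds hold at every fixed positive noise level. For exactly noiseless entries we prove only the upper bound.

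Section 2 discusses earlier work and Section 3 introduces the model. Section 4 states the results and Section 5 works out examples. The algorithm and all proofs are in the appendices.

## 2 Related Work

Guarantees with perfect features were given in [15, 22], and distribution-free bounds were refined in [19]. Imperfect features were studied in [7] and recently in [1, 24]. In particular, Yang and Ma [24] obtain the optimal order of dependence on the error of the feature subspaces under uniform sampling. These results hold up to constants or logarithmic factors. They do not determine the error when the sample size is proportional to the number of parameters.

For a fixed pattern, identifiability is studied through rigidity theory [18, 21], and worst-case completion is computationally hard [13]. The efficient methods of [5, 14] need a large spectral gap and on the order of $k^2$ entries per row. They apply to deterministic matrices without features. For random matrices with weak features, we need $2k$ entries per row and no spectral gap.

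Exact errors under uniform sampling, without features, were predicted with methods of statistical physics by Kabashima et al. [17]. Their predictions include recovery at the counting bound. Rigorous sharp results cover heavily oversampled completion [6], fixed rank with inhomogeneous noise [11], and dense sensing matrices [23]. El Alaoui and Montanari [9] showed that weak side information makes local algorithms optimal on amenable graphs, and that this can fail on random regular graphs. Our theorem applies to expanders and non-expanders alike. We know of no earlier exact formula for completion with general noisy features on a fixed pattern.

We use several known ideas. The algorithm is a relaxed belief propagation, as in [17], and is related to the edge least squares method of [10]. Its exclusion of whole groups of neighbors resembles color coding [3]. Expanding messages over trees follows [4], combined with Wigner's counting of walks. Deriving optimality by integrating the error of an algorithm is the area argument of [8, 20]. One step of Lemma 4 parallels the stability analysis of the matrix Dyson equation [2]. The main new ingredients are the nondegeneracy inequality of Lemma 4, which allows noncommuting features, and the comparison of a fixed pattern with a tree in Lemma 5.

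## 3 A Statistical Model for Matrix Completion with General Features

We call the $n_1$ rows and $n_2$ columns *items*, and write $N=n_1+n_2$. Each item $v$ has a latent vector $u_v\in\mathbb R^k$. The matrix to be recovered is $R_{ij}=u_i^\top u_j/\sqrt k$. For a fixed pattern $\Omega$, we observe

$$Y_{ij}=R_{ij}+\sigma z_{ij}\quad ((i,j)\in\Omega),\qquad x_v=A_vu_v+g_v\quad(\text{every item }v).\tag{1}$$

All $u_v,g_v,z_{ij}$ are independent standard Gaussians, so each entry of $R$ has unit variance. The noise level $\sigma$ and the matrices $A_v$ are known.

Put $S_v=A_v^\top A_v$. Since $A_v^\top x_v$ is a sufficient statistic, we may take $A_v=S_v^{1/2}$. The matrices $S_v$ may differ between items and need not commute. Features can therefore be poor in certain latent directions or for certain items, which are the two scenarios considered in Theorems 2 and 3 of [7].

For an $n_1\times n_2$ array $W$, we write $W_{vl}=W_{lv}$ for the entry indexed by items $v,l$ on opposite sides.

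**Definition 1.** *An array $W$ is $(\kappa,\rho)$-spread if its entries lie in $[0,\kappa]$ and*

$$\sum_l W_{vl}\le\kappa k\quad\text{for every }v,\qquad \sum_l W_{al}W_{bl}\le\rho k\quad\text{for distinct }a,b\text{ on the same side}.$$

Here $\kappa\ge1$ is any constant and $\rho$ is small. For $W=\mathbf 1_\Omega$, each item has at most $\kappa k$ observations and two items share at most $\rho k$ positions. The second condition excludes small dense blocks, whose entries are redundant: a full $2k\times2k$ block has $4k^2$ entries but $3k^2$ degrees of freedom. A spread pattern may be disconnected and may have many short cycles.

Our estimator is Algorithm 1 in Appendix A. It has two integer parameters $T$ and $J$. When they are fixed, it computes vectors $\hat u_v$ in $O(Nk^3)$ arithmetic operations. It predicts an unobserved entry by $\hat R_{ij}=\hat u_i^\top\hat u_j/\sqrt k$.

## 4 Theoretical Analysis

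We first define the quality of the features and show that it gives the optimal error. We then derive the sample complexity. Proofs are in Appendix B.

### 4.1 Preliminaries

It is convenient to give each entry $e$ its own precision $\lambda_e\ge0$. We observe $Y_e=R_e+z_e/\sqrt{\lambda_e}$ if $\lambda_e>0$, and nothing otherwise. Model (1) is the case $\lambda=\sigma^{-2}\mathbf 1_\Omega$. An instance $(S,\lambda)$ is *$(\kappa,\rho)$-admissible* if $\lambda$ is $(\kappa,\rho)$-spread and $\kappa^{-1}I\preceq S_v\preceq\kappa I$ for all $v$.

For symmetric matrices we write $\langle A,B\rangle=\operatorname{tr}(AB)/k$. Matrix norms without a subscript are operator norms.

### 4.2 Measuring the Quality of Features

For a family $Q=(Q_v)$ with $0\preceq Q_v\preceq I$, define

$$E_{ij}(Q)=1-\langle Q_i,Q_j\rangle,\qquad \tau_e(Q)=\frac{\lambda_e}{1+\lambda_eE_e(Q)},\qquad H_v(Q)=S_v+\frac1k\sum_l\tau_{vl}(Q)\,Q_l .$$

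The *quality equations* are

$$Q_v=I-\big(I+H_v(Q)\big)^{-1}\qquad\text{for every item }v.\tag{2}$$

Intuitively, $Q_v$ is the covariance of the best estimate of $u_v$, and $H_v$ is the information available about $u_v$. This information comes from the features of $v$ and from each neighbor, in the directions in which that neighbor is itself known.

Let $Q^{(0)}=0$, and let $Q^{(t+1)}$ be the right side of (2) evaluated at $Q^{(t)}$. The first lemma shows that this iteration never gets stuck.

**Lemma 1.** *On a $(\kappa,\rho)$-admissible instance, (2) has a unique solution $Q$. It depends smoothly on $(S,\lambda)$, and $Q^{(t)}$ increases to it. For a constant $C$ depending only on $\kappa$,*

$$\sum_v\operatorname{tr}\big(Q_v-Q_v^{(T)}\big)\le CkN/\sqrt T .$$

The next lemma shows that the algorithm follows the iteration at every item and every entry.

**Lemma 2.** *For all $\kappa,T$ and $\eta>0$, there are $J,k_0$ and $\rho>0$ such that the following holds on every $(\kappa,\rho)$-admissible instance with $k\ge k_0$. For every item $v$ and every entry $e$ with $\lambda_e=0$,*

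$$\Big|\mathbb E\|\hat u_v-u_v\|^2-\operatorname{tr}(I-Q^{(T)}_v)\Big|\le\eta k,\qquad \Big|\mathbb E(\hat R_e-R_e)^2-E_e(Q^{(T)})\Big|\le\eta .$$

To rule out better estimators, we compute the mutual information $\mathcal I(S,\lambda)$ between the latent vectors and the data. With $Q$ the solution of (2), let

$$\Psi(S,\lambda)=\frac12\sum_v\operatorname{tr}\big[-\log(I-Q_v)-Q_v+S_v(I-Q_v)\big]+\frac12\sum_e\log\big(1+\lambda_eE_e(Q)\big).\tag{3}$$

**Lemma 3.** *For all $\kappa$ and $\eta>0$, there are $k_0$ and $\rho>0$ such that $|\mathcal I-\Psi|\le\eta kN$ on every $(\kappa,\rho)$-admissible instance with $k\ge k_0$.*

These lemmas give our main result. We measure error with test weights $w$, whose natural total mass is of order $kN$.

**Theorem 1.** *For all $\kappa\ge1$ and $\epsilon>0$, there are $T,J,k_0$ and $\rho>0$ with the following property. Consider model (1) with any $n_1,n_2$, with $k\ge k_0$, $\sigma^2\ge1/\kappa$ and $\kappa^{-1}I\preceq S_v\preceq\kappa I$. Let $w\ge0$ vanish on $\Omega$, and suppose that $\mathbf 1_\Omega+w$ is $(\kappa,\rho)$-spread. Let $Q$ solve (2). Then Algorithm 1 satisfies*

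$$\sum_e w_e\,\mathbb E(\hat R_e-R_e)^2\le\sum_{i,j} w_{ij}\big(1-\langle Q_i,Q_j\rangle\big)+\epsilon kN,$$

*and every estimator $\tilde R$, efficient or not, satisfies*

$$\sum_e w_e\,\mathbb E(\tilde R_e-R_e)^2\ge\sum_{i,j} w_{ij}\big(1-\langle Q_i,Q_j\rangle\big)-\epsilon kN .$$

The algorithm does not depend on $w$, so it is optimal for all such test weights at once.

Non-uniform random sampling is a special case. Suppose entries are observed independently with probabilities $p_{ij}$, whose row and column sums are $O(k)$. Suppose also that $\max p_{ij}\to0$ and $k/\log N\to\infty$. By Bernstein's inequality and a union bound, $\mathbf 1_\Omega+p$ is $(O(1),o(1))$-spread with high probability. Theorem 1 then applies with $w=p$ off $\Omega$, and the algorithm need not know $p$.

### 4.3 Sample Complexity Analysis

We now consider a sequence of $n\times n$ problems with $k\to\infty$ and $k/n\to0$. We assume that $\mathbf 1_\Omega$ is $(O(1),o(1))$-spread, and that $s_-I\preceq S_v\preceq s_+I$ for fixed $s_\pm>0$. By the *error* of $\tilde R$ we mean $n^{-2}\,\mathbb E\|\tilde R-R\|_F^2$.

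**Corollary 1.** *For fixed $\sigma>0$, the smallest possible error is*

$$1-\langle\bar Q_{\rm row},\bar Q_{\rm col}\rangle+o(1),$$

*where the bars denote averages over rows and over columns. It is attained to within any fixed $\epsilon$ in $O(nk^3)$ operations.*

To see when this error is small, we count parameters. A set $A$ of items has $k|A|$ latent parameters. They affect only the set $\Omega(A)$ of observed entries whose row or column lies in $A$. Define the *deficiency* of the pattern as

$$\delta(\Omega)=\frac1{kn}\max_A\big(k|A|-|\Omega(A)|\big)\in[0,2].$$

**Theorem 2.** *(a) For every $\epsilon>0$ there is $\sigma_0>0$ such that, for all $0\le\sigma\le\sigma_0$, an algorithm using $O(nk^3)$ operations has error at most*

$$\delta(\Omega)/s_-+\epsilon+o(1).$$

*(b) For every fixed $\sigma>0$, however small, every estimator has error at least*

$$\delta(\Omega)/(s_++2)-o(1).$$

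Thus the limiting error tends to zero with $\sigma$ exactly when $\delta(\Omega)\to0$. The location of this threshold does not depend on the features. Their quality determines the cost of falling short of it. For $S_v=sI$, that cost lies between $\delta/(s+2)$ and $\delta/s$.

## 5 Examples

**Regular patterns.** Let every item have $\alpha k$ observations and the same matrix $S$, with eigenvalues $s_1,\dots,s_k$. Then (2) reduces to

$$\frac{q_a}{1-q_a}=s_a+\frac{\alpha q_a}{\sigma^2+E},\qquad E=1-\frac1k\sum_a q_a^2,$$

and the optimal error is $E+o(1)$. It is the same for all regular patterns with small overlaps.

If $\alpha\ge2$, then $\delta(\Omega)=0$, so $2nk$ noiseless entries give arbitrarily small error. This holds even if the pattern has many components. Without features, an entry joining two components could not be predicted at all, because negating the latent vectors of one component leaves the observed entries unchanged.

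**Complementary features.** On the same patterns, let rows have $S=\operatorname{diag}(sI_{k/2},s^{-1}I_{k/2})$, and let columns have the two blocks exchanged. Let $q_+$ and $q_-$ be the qualities of the strong and weak directions. Then $E=1-q_+q_-$ and

$$\frac{q_\pm}{1-q_\pm}=s^{\pm1}+\frac{\alpha q_\mp}{\sigma^2+E}.$$

Letting $s\to\infty$ and then $\sigma\to0$ gives $E=\max(1-\alpha,0)$. At $\alpha=0$ these features explain none of $R$, so a measure based on the unexplained residual regards them as useless. At $\alpha=1$ they give error $0$, while uniformly weak features $S=s^{-1}I$ give error $1$ in the same limit. The size of the residual therefore does not determine what features are worth.

## Appendix A: The Message Passing Algorithm

Let $\partial v=\{l:\lambda_{vl}>0\}$. Split $\partial v$ into $J$ groups, each of total weight $\sum_l\lambda_{vl}\le2\kappa k/J$. For $k\ge J$, this is achieved by always adding the next neighbor to the lightest group. Let $[l]_v$ denote the group of $\partial v$ that contains $l$. The *message* $m^t_{v\setminus D}$ is an estimate of $u_v$ in which $v$ ignores its neighbors in $D$.

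**Algorithm 1.**

1. Compute $Q^{(t)}$ and $\tau^{(t)}=\tau(Q^{(t)})$ for $t\le T$. Set all messages $m^0$ to zero.
2. For $t=0,\dots,T-1$, every item $v$, and every union $D$ of at most $T-t-1$ groups of $\partial v$, set

$$m^{t+1}_{v\setminus D}=\big(I-Q_v^{(t+1)}\big)\Big\{S_v^{1/2}x_v+\sum_{l\in\partial v\setminus D}\tau^{(t)}_{vl}\Big[\frac{m_l}{\sqrt k}\Big(Y_{vl}-\frac{m_l^\top b_l}{\sqrt k}\Big)+\frac{Q_l^{(t)}b_l}{k}\Big]\Big\},\tag{4}$$

   where $m_l=m^t_{l\setminus[v]_l}$ and $b_l=m^t_{v\setminus(D\cup[l]_v)}$.

3. Return $\hat u_v=m^T_{v\setminus\emptyset}$.

For fixed $T$ and $J$, each item has a bounded number of messages. In model (1) the total cost is therefore $O(|\Omega|k^2+Nk^3)=O(Nk^3)$.

## Appendix B: Proofs

Constants $C$ depend only on $\kappa$, except in the proof of Lemma 2, where they may also depend on $T$. For a family of matrices we write $|X|^2=\sum_v\|X_v\|_F^2$. Besides Wick's formula, we use two standard facts.

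- *Hypercontractivity* [16]. For a scalar or vector polynomial of bounded degree in independent Gaussians, the $L^4$ norm is at most a constant times the $L^2$ norm.
- *The I-MMSE identity* [12]. Suppose a square-integrable vector $\xi$ is observed as $\sqrt s\,\xi+z$, where $z$ is standard Gaussian and independent of $\xi$ and of any other data. The derivative of the mutual information in $s$ is $\frac12\operatorname{mmse}(\xi)$, where $\operatorname{mmse}(\xi)=\mathbb E\|\xi-\mathbb E[\xi\mid\text{all data}]\|^2$.

### Proof of Lemma 1

We embed (2) in a larger family of systems. Given matrices $0\prec K_v\preceq I$, consider

$$\mathcal G_v(Q):=(K_v-Q_v)^{-1}-K_v^{-1}-H_v(Q)=0,\qquad 0\prec Q_v\prec K_v.\tag{5}$$

For $K_v=I$ this is (2). The key fact is that every solution is uniformly nondegenerate.

**Lemma 4.** *At any solution of (5), the derivative $\mathcal G'$ with respect to $Q$ satisfies*

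$$\sum_v\operatorname{tr}\big(X_v\,\mathcal G_v'[X]\big)\ge\kappa^{-1}|X|^2$$

*for every family $X$ of symmetric matrices.*

*Proof.* Put $P_v=K_v-Q_v$ and $\beta_{ij}=\langle X_i,Q_j\rangle+\langle Q_i,X_j\rangle$. The derivative of $\tau_e$ in direction $X$ is $\tau_e^2\beta_e$. Hence the left side equals

$$\sum_v\operatorname{tr}(P_v^{-1}X_vP_v^{-1}X_v)-\sum_v\sum_l\tau_{vl}\langle X_v,X_l\rangle-\sum_e\tau_e^2\beta_e^2.\tag{6}$$

At each item, dropping the index $v$, choose $Z$ with $K=ZZ^\top$ and $Z^\top HZ=\operatorname{diag}(h_a)$. Let $p_a=1/(1+h_a)$ and $q_a=1-p_a$. By (5),

$$P=Z\operatorname{diag}(p_a)Z^\top,\qquad Q=Z\operatorname{diag}(q_a)Z^\top.$$

Write $X=Z\xi Z^\top$. The first sum in (6) is then $\sum_v\sum_{a,b}\xi_{ab}^2/(p_ap_b)$.

*The second sum.* Let $G=Z\operatorname{diag}(\sqrt{p_a})Z^\top$, and define the linear map

$$\mathcal L(X)_v=G_v\Big(\frac1k\sum_l\tau_{vl}X_l\Big)G_v .$$

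It preserves the semidefinite order, and $\mathcal L(Q)_v\preceq G_vH_vG_v=Q_v$. Every $X$ lies between $-cQ$ and $cQ$ for some $c$, and so do all its images under powers of $\mathcal L$. The spectral radius of $\mathcal L$ is therefore at most one.

Moreover, $\mathcal L$ is self-adjoint for the inner product $[X,X']=\sum_v\operatorname{tr}(X_vG_v^{-1}X'_vG_v^{-1})$, because $\tau_{vl}=\tau_{lv}$. Thus

$$\sum_v\sum_l\tau_{vl}\langle X_v,X_l\rangle=[X,\mathcal LX]\le[X,X]=\sum_v\sum_{a,b}\frac{\xi_{ab}^2}{\sqrt{p_ap_b}}.\tag{7}$$

*The third sum.* Since $\langle K_i,K_j\rangle\le1$, every entry with $\lambda_{ij}>0$ satisfies

$$1/\tau_{ij}\ge E_{ij}\ge\langle P_i,Q_j\rangle+\langle Q_i,P_j\rangle.$$

By Cauchy–Schwarz,

$$\sum_e\tau_e^2\beta_e^2\le\sum_v\sum_l\tau_{vl}\frac{\langle X_v,Q_l\rangle^2}{\langle P_v,Q_l\rangle}.$$

Define $W=Z\omega Z^\top$ by $\omega_{ab}=2\xi_{ab}q_b/(q_a+q_b)$, so that $X=(W+W^\top)/2$. Applying Cauchy–Schwarz to $Q_l^{1/2}WP^{-1/2}$ and $Q_l^{1/2}P^{1/2}$ gives

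$$\big(\operatorname{tr}XQ_l\big)^2=\big(\operatorname{tr}WQ_l\big)^2\le\operatorname{tr}(WP^{-1}W^\top Q_l)\operatorname{tr}(PQ_l).$$

Summing over $l$, we obtain

$$\sum_e\tau_e^2\beta_e^2\le\sum_v\operatorname{tr}\big(W_vP_v^{-1}W_v^\top(H_v-S_v)\big).\tag{8}$$

Using $h_a=q_a/p_a$ and symmetrizing in $a,b$,

$$\operatorname{tr}(WP^{-1}W^\top H)=\sum_{a,b}\omega_{ab}^2\frac{h_a}{p_b}=\sum_{a,b}\frac{\xi_{ab}^2}{p_ap_b}\,\frac{2q_aq_b}{q_a+q_b}\le\sum_{a,b}\frac{\xi_{ab}^2\sqrt{q_aq_b}}{p_ap_b}.$$

Since $P\preceq I$, we also have $\operatorname{tr}(WP^{-1}W^\top S)\ge\kappa^{-1}\|W\|_F^2\ge\kappa^{-1}\|X\|_F^2$.

Combining these bounds with (7) and (8), expression (6) is at least

$$\sum_v\sum_{a,b}\frac{\xi_{ab}^2}{p_ap_b}\big(1-\sqrt{p_ap_b}-\sqrt{q_aq_b}\big)+\kappa^{-1}|X|^2 .$$

The bracket is nonnegative because $p_a+q_a=p_b+q_b=1$. □

We now prove Lemma 1.

*Uniqueness.* Fix $K$ and replace $\lambda$ by $\theta\lambda$, for $\theta\in[0,1]$. A solution of (5) satisfies $Q_v=K_v-(K_v^{-1}+H_v)^{-1}$ with $\kappa^{-1}I\preceq H_v\preceq2\kappa I$. So all solutions lie in a fixed compact subset of the open domain. By Lemma 4 and the implicit function theorem, their number is finite and locally constant in $\theta$. It equals one at $\theta=0$. Hence (5) has exactly one solution, which is smooth in all parameters.

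*Monotonicity.* Increasing $Q$ in the semidefinite order decreases every $E_e$, and so increases every $\tau_e$ and $H_v$. The right side of (2) is therefore monotone in $Q$, and also in $S$. It follows that $Q^{(t)}$ increases to the solution, and that the solution is monotone in $S$.

*The rate.* We show that some iterate solves (5) exactly, for a family $K$ close to $I$. The matrices $H^{(t)}=H(Q^{(t)})$ increase from $S$ to at most $S+\kappa I$. Summing the traces of the increments shows that some $1\le t\le T$ satisfies

$$|H^{(t)}-H^{(t-1)}|^2\le\kappa^2kN/T.$$

Fix this $t$ and an item $v$, and let $M=Q_v^{(t)}\succeq I/(1+\kappa)$. For $H\succ0$, the equation $P^{-1}-(P+M)^{-1}=H$ is equivalent to $P+PM^{-1}P=H^{-1}$. Its unique positive definite solution is

$$\Pi(H)=M^{1/2}f\big(M^{-1/2}H^{-1}M^{-1/2}\big)M^{1/2},\qquad f(x)=\tfrac12\big(\sqrt{1+4x}-1\big).$$

By the definition of the iteration, $\Pi(H_v^{(t-1)})=I-M$. Set $K_v=M+\Pi(H_v^{(t)})$. Then $Q^{(t)}$ solves (5) for this $K$.

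The function $f$ is operator monotone, so $M\preceq K_v\preceq I$. It is also $1$-Lipschitz on $[0,\infty)$, hence $1$-Lipschitz in Frobenius norm on positive semidefinite matrices. Therefore $|I-K|\le C|H^{(t)}-H^{(t-1)}|$.

Now move $K$ linearly to $I$ and follow the solution of (5). Along the path, $K_v^{-1}$ and $P_v^{-1}=K_v^{-1}+H_v$ have norm at most $C$, and

$$\mathcal G_v'[\dot Q]=P_v^{-1}\dot K_vP_v^{-1}-K_v^{-1}\dot K_vK_v^{-1}.$$

Lemma 4 gives $|\dot Q|\le C|\dot K|$, so $|Q-Q^{(t)}|\le C\sqrt{kN/T}$. Finally,

$$\sum_v\operatorname{tr}(Q_v-Q_v^{(T)})\le\sum_v\operatorname{tr}(Q_v-Q_v^{(t)})\le\sqrt{kN}\,|Q-Q^{(t)}|\le CkN/\sqrt T.\qquad\square$$

We record a consequence. We have $0\le E_{ij}(Q^{(T)})-E_{ij}(Q)\le\langle I,Q_i-Q_i^{(T)}\rangle+\langle I,Q_j-Q_j^{(T)}\rangle$. So every $w\ge0$ with row and column sums at most $\kappa k$ satisfies

$$0\le\sum_ew_e\big(E_e(Q^{(T)})-E_e(Q)\big)\le CkN/\sqrt T.\tag{9}$$

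### Proof of Lemma 2

In this proof, constants do not depend on $J$, $k$ or $\rho$. We expand the messages, compare them with messages on a tree, and then analyze the tree.

**Expansion of the messages.** Substitute the definitions of $x_v$ and $Y_{vl}$ into (4). Up to signs and the prefactor $I-Q_v^{(t+1)}$, there are five kinds of expressions:

1. $S_vu_v$ or $S_v^{1/2}g_v$;
2. $k^{-1}\sum_l\tau_{vl}\,m_l\,(u_l^\top u_v)$;
3. $k^{-1/2}\sum_l\tau_{vl}\lambda_{vl}^{-1/2}\,m_l\,z_{vl}$;
4. $k^{-1}\sum_l\tau_{vl}\,m_l\,(m_l^\top b_l)$;
5. $k^{-1}\sum_l\tau_{vl}\,Q_l^{(t)}b_l$.

The vector $b_l$ depends on $l$ only through its group. So the fifth expression is an average, over the $J$ groups, of a deterministic matrix of norm at most $2\kappa$ times a message at $v$.

Expanding recursively writes each message as a linear combination of *terms*, with coefficients of total absolute value at most $C$. A term has a rooted tree with at most $C$ *nodes*. In this tree, each summation variable $l$ of kinds 2–4 is a child of the node for $v$. The value of the term is

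$$k^{-(\ell-1)/2}\sum_\phi c(\phi)\,\Xi(\phi),\tag{10}$$

with the following properties.

- The map $\phi$ labels nodes by items. The root has label $v$, and adjacent nodes have labels on opposite sides.
- $\Xi(\phi)$ is a product of $\ell\le C$ Gaussian *factors*. These are vectors $u$ or $g$ attached to nodes, and scalars $z$ attached to tree edges.
- One vector is multiplied by a matrix and left free. The others are contracted in pairs through matrices. All these matrices are deterministic functions of $\phi$ with norm at most $C$.
- $|c(\phi)|$ is at most the product of $\lambda$ over the labeled tree edges, with $\sqrt\lambda$ in place of $\lambda$ on edges that carry a $z$. It vanishes if a node has the label of its grandparent.

Introduce a *junction* for each contraction and one for the free end. Regard each vector factor as an edge from its node to its junction, and each $z$ as an edge between its two nodes. Then *the factors form a walk from the root to the free end that visits every node.*

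This claim and the power of $k$ in (10) follow by induction. In kind 2, the walk uses $u_v$, then $u_l$, then the walk of $m_l$. In kind 3, it uses $z_{vl}$ and then the walk of $m_l$. In kind 4, it follows $b_l$, then one copy of $m_l$ backwards, then the other copy forwards. Kind 5 only changes a matrix.

The *tree version* of a message is obtained from (10) by using independent Gaussian variables for distinct label paths from the root. It satisfies (4), and different neighbors now supply independent inputs.

**Lemma 5.** *(a) Every tree version $m$ satisfies $\|\mathbb E\,mm^\top\|\le C$. It also satisfies $\operatorname{Var}(m^\top Bm)\le Ck$ for every deterministic $B$ with $\|B\|\le1$.*

*(b) Let $\lambda_{ij}=0$, let $\xi_i,\xi_i'\in\{u_i,\hat u_i\}$, and let $\xi_j,\xi_j'\in\{u_j,\hat u_j\}$. Then*

$$k^{-1}\,\mathbb E\big[(\xi_i^\top\xi_j)(\xi_i'^\top\xi_j')\big]$$

*changes by at most $C(\rho+1/k)$ when $(u_i,\hat u_i)$ and $(u_j,\hat u_j)$ are replaced by independent tree versions.*

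*Proof.* It suffices to treat products of two or four terms. Merge roots that have the same label. This leaves $r=1$ root in (a) and $r=2$ roots in (b). In (b), join the two roots by an extra tree edge that carries no weight and no factor. Let $\ell$ now be the total number of factors.

By Wick's formula, the expectation is a sum over boundedly many pairings $\pi$ of the factors. A labeling contributes to $\pi$ only if paired factors are the same random variable, and we then call it *compatible*. Fix $\pi$. Identify the nodes of paired factors, matching rows with rows and columns with columns. Also identify the junctions of paired vectors. Let $\nu$ and $\gamma$ be the resulting numbers of node classes and junction classes.

*Counting classes.* After these identifications, the walks form a connected multigraph $\mathcal W_\pi$ with $\ell/2$ edges. Hence

$$\nu+\gamma\le\ell/2+1,\quad\text{with equality only if }\mathcal W_\pi\text{ is a tree}.\tag{11}$$

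Each class of contracted junctions contributes the trace of a product of bounded matrices. This is at most $Ck$ in absolute value.

*Summing over labels.* Let $G_\pi$ be the simple graph that the tree edges induce on the node classes. The factors $z$ are paired, so each edge of $G_\pi$ other than the extra edge carries at least one full power of $\lambda$.

Order the classes with the roots first, so that each non-root class $x$ has an earlier neighbor $a(x)$. Keep the weights on the edges $\{a(x),x\}$ and bound the others by constants. Summing over labels in reverse order gives

$$\sum_{\phi\text{ compatible}}|c(\phi)|\le Ck^{\nu-r}.\tag{12}$$

If $G_\pi$ has a cycle, then some non-root $x$ has a second earlier neighbor $b$, and we keep that weight as well. There are two cases.

- If $b$ and $a(x)$ have different labels, the sum over the label of $x$ is at most $\rho k$.
- If they have the same label, the later of the two has its label forced, and its sum is at most $\kappa$. That class is not a root, because $b$ and $a(x)$ lie on the same side.

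So a cycle improves (12) by the factor $C(\rho+1/k)$. A labeling that is compatible for the tree versions is also compatible for the original messages. Both bounds therefore hold in both settings.

*Part (a).* Let $y$ be a unit vector. In $\mathbb E(y^\top m)^2$, the normalization is $k^{1-\ell/2}$. The two free ends lie in one junction class, which contributes at most $C$ rather than $Ck$. By (11) and (12), each pairing contributes at most $Ck^{1-\ell/2}k^{\nu-1}k^{\gamma-1}\le C$.

In $\operatorname{Var}(m^\top Bm)$, the normalization is $k^{2-\ell/2}$, and only pairings that link the two copies of $m^\top Bm$ remain. Each copy is a closed walk, and it crosses a linking edge exactly once. So $\mathcal W_\pi$ is not a tree, and the contribution is at most $Ck^{2-\ell/2}k^{\nu-1}k^{\gamma}\le Ck$.

*Part (b).* The normalization is $k^{1-\ell/2}$. If $G_\pi$ has a cycle, then $\pi$ contributes at most

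$$C(\rho+1/k)\,k^{1-\ell/2}k^{\nu-2}k^\gamma\le C(\rho+1/k)$$

in either setting.

Suppose that $G_\pi$ is a tree. A labeling with $c(\phi)\ne0$ does not backtrack, and since $\lambda_{ij}=0$ it does not label a child of one root by the other root. Its label paths are therefore the vertices of its lift to the universal cover of the complete bipartite graph, with the two roots lifted to adjacent vertices. If the labeling is compatible, it factors through $G_\pi$. As $G_\pi$ is a tree, the lift also factors through $G_\pi$. So the same labelings are compatible in both settings, and the contributions of $\pi$ are equal. □

**Analysis of the tree versions.** For the tree version $m$ of $m^t_{v\setminus D}$, let $\Sigma=\mathbb E\,mm^\top$ and $\Gamma=\mathbb E\,mu_v^\top$. Both have norm at most $C$ by Lemma 5(a). Let $\delta_t$ be the maximum, over all messages of round $t$, of

$$k^{-1/2}\big(\|\Sigma-Q_v^{(t)}\|_F+\|\Gamma-Q_v^{(t)}\|_F\big).$$

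Then $\delta_0=0$ and $\delta_t\le C$. If $(u_v,m)$ and $(u_l,m')$ are independent tree versions from round $t$, then

$$\frac1k\mathbb E(u_v^\top u_l-m^\top m')^2=1-\frac2k\operatorname{tr}(\Gamma^\top\Gamma')+\frac1k\operatorname{tr}(\Sigma\Sigma')=E_{vl}(Q^{(t)})+O(\delta_t).\tag{13}$$

We claim that

$$\delta_{t+1}\le C\sqrt{\varepsilon_t},\qquad\text{where }\varepsilon_t=\delta_t+1/J+k^{-1/2}.\tag{14}$$

Fix $v$ and $D$. Abbreviate $\lambda_l=\lambda_{vl}$, $\tau_l=\tau^{(t)}_{vl}$, $Q_l=Q_l^{(t)}$ and $H=H_v(Q^{(t)})$. Let $\Sigma_l,\Gamma_l$ be the moment matrices of $m_l$. Let $\mathbb E_l$ integrate out $z_{vl}$ and all variables in the subtree at $l$, including $u_l$. These blocks of variables are independent of each other and of $(u_v,g_v)$. The vector $b_l$ does not depend on block $l$. Define

$$r_l=Y_{vl}-\frac{m_l^\top b_l}{\sqrt k},\qquad\chi_l=\frac{\tau_lm_lr_l}{\sqrt k},\qquad\zeta_l=\chi_l-\mathbb E_l\chi_l,\qquad\zeta=\sum_{l\in\partial v\setminus D}\zeta_l.$$

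Since $\mathbb E_l\chi_l=\tau_l(\Gamma_lu_v-\Sigma_lb_l)/k$, equation (4) becomes

$$m^{t+1}_{v\setminus D}=(I+H)^{-1}\big(Hu_v+S_v^{1/2}g_v+\zeta+\Delta\big),\tag{15}$$

where

$$\Delta=\frac1k\sum_{l\in\partial v\setminus D}\tau_l\big[(\Gamma_l-Q_l)u_v-(\Sigma_l-Q_l)b_l\big]-\frac1k\sum_{l\in D}\tau_lQ_lu_v.$$

The set $D$ has weight at most $2\kappa kT/J$, and $b_l$ has bounded second moment matrix. Hence $\|\Delta\|_{L^2}\le C\varepsilon_t\sqrt k$. The vector $\zeta$ is uncorrelated with $(u_v,g_v)$. To find its covariance, fix a symmetric $B$ with $\|B\|\le1$.

*Diagonal terms.* By (13), $\mathbb E r_l^2=1/\tau_l+O(\delta_t)$. By hypercontractivity, $\|r_l^2\|_{L^2}\le C/\lambda_l$. Lemma 5(a) gives $m_l^\top Bm_l/k=\langle B,\Sigma_l\rangle+O(k^{-1/2})$ in $L^2$. Also $\mathbb E\|\mathbb E_l\chi_l\|^2\le C\lambda_l^2/k$. Together these yield

$$\mathbb E\,\zeta_l^\top B\zeta_l=\tau_l\langle B,Q_l\rangle+O(\lambda_l\varepsilon_t).$$

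The sum over $l\in\partial v\setminus D$ is $\operatorname{tr}\big(B(H-S_v)\big)+O(k\varepsilon_t)$.

*Cross terms.* For $l\ne l'$, let $d_{ll'}=b_l-\mathbb E_{l'}b_l$ and $V_l=(m_lm_l^\top-\Sigma_l)/k$. Then $\zeta_l-\mathbb E_{l'}\zeta_l=-\tau_lV_ld_{ll'}$. Since $\mathbb E_l\zeta_l=0$ and $\mathbb E_{l'}\zeta_{l'}=0$,

$$\mathbb E\,\zeta_l^\top B\zeta_{l'}=\tau_l\tau_{l'}\,\mathbb E\big[d_{ll'}^\top V_lBV_{l'}d_{l'l}\big].$$

The vector $d_{ll'}$ is independent of $m_l$, so $\|d_{ll'}^\top m_l\|_{L^2}\le C\|d_{ll'}\|_{L^2}$. Both $m_l^\top Bm_{l'}$ and $\|m_l\|$ have $L^2$ norm at most $C\sqrt k$. Expand $V_lBV_{l'}$ into four products, and apply Hölder's inequality and hypercontractivity to each. This gives

$$|\mathbb E\,\zeta_l^\top B\zeta_{l'}|\le C\lambda_l\lambda_{l'}k^{-3/2}\|d_{ll'}\|_{L^2}\|d_{l'l}\|_{L^2}.$$

The polynomial $b_l$ has bounded degree, so each term of its Hermite expansion involves at most $C$ blocks. Hence $\sum_{l'}\|d_{ll'}\|_{L^2}^2\le C\,\mathbb E\|b_l\|^2\le Ck$. Using $2xy\le x^2+y^2$, the cross terms sum to at most

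$$Ck^{-3/2}\sum_l\lambda_l\sum_{l'}\|d_{ll'}\|_{L^2}^2\le C\sqrt k.$$

*Conclusion.* Since $B$ was arbitrary, $\mathbb E\,\zeta\zeta^\top$ is within $Ck\varepsilon_t$ of $H-S_v$ in trace norm. By (15), the new $\Sigma$ is within $Ck\varepsilon_t$ in trace norm of

$$(I+H)^{-1}(H^2+H)(I+H)^{-1}=Q_v^{(t+1)}.$$

The difference has bounded operator norm, so its Frobenius norm is at most $C\sqrt{k\varepsilon_t}$. The new $\Gamma$ equals $Q_v^{(t+1)}+(I+H)^{-1}\mathbb E\,\Delta u_v^\top$, and Bessel's inequality gives $\|\mathbb E\,\Delta u_v^\top\|_F\le\|\Delta\|_{L^2}$. This proves (14).

Taking $J$ and then $k$ large makes $\delta_T$ as small as we wish. The claim of Lemma 2 about entries now follows from (13) and Lemma 5(b). For the claim about an item $v$, add an isolated item $j$ on the opposite side and take $\xi_j=\xi_j'=u_j$. Lemma 5(b) then shows that $\mathbb E\|\hat u_v-u_v\|^2$ is within $C(\rho k+1)$ of its tree value $\operatorname{tr}(I-2\Gamma+\Sigma)$. That value is $\operatorname{tr}(I-Q_v^{(T)})+O(\delta_Tk)$. □

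### Proof of Lemma 3

Equation (2) says that the expression in (3) is stationary in $Q$. Therefore

$$\frac{d}{ds}\Psi(S+sI,\lambda)=\frac12\sum_v\operatorname{tr}(I-Q_v),\qquad\frac{\partial\Psi}{\partial\lambda_e}=\frac12\,\frac{E_e}{1+\lambda_eE_e}.\tag{16}$$

Replacing $S_v$ by $S_v+sI$ is equivalent to adding an observation $\sqrt s\,u_v+g_v'$. By the I-MMSE identity, the corresponding derivatives of $\mathcal I$ are $\frac12\sum_v\operatorname{mmse}(u_v)$ and $\frac12\operatorname{mmse}(R_e)$. At $\lambda=0$, both $\mathcal I$ and $\Psi$ equal $\frac12\sum_v\log\det(I+S_v)$.

We bound the derivatives of $\mathcal I$ using the algorithm. Lemmas 1 and 2 do this directly for $\sum_v\operatorname{mmse}(u_v)$.

For an observed entry $e$, run the algorithm with $\lambda_e$ set to zero. The right side of (2) is $C$-Lipschitz in the norm $\max_v\|Q_v\|$, and deleting $e$ changes it by at most $\kappa/k$. So for fixed $T$, the deletion changes $Q^{(T)}$ by $O(1/k)$. The resulting prediction $\hat R_e$ does not involve $z_e$. Put $E'=E_e(Q^{(T)})$. By Lemma 2, the estimator

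$$\frac{\hat R_e+\lambda_eE'Y_e}{1+\lambda_eE'}$$

has mean squared error at most $E'/(1+\lambda_eE')$ plus an arbitrarily small constant. After summing over entries, (9) lets us replace $E'$ by $E_e(Q)$.

Now fix $\bar s=2\kappa/\eta$ and $\eta'=\eta/(2\bar s+1)$. The instances $(S,\theta\lambda)$ for $0\le\theta\le1$ and $(S+sI,\lambda)$ for $0\le s\le\bar s$ are all $(\kappa+\bar s,\rho)$-admissible. Choose $T$ large, then $J$ and $k_0$ large and $\rho$ small. The preceding bounds and (16) give

$$\frac d{d\theta}(\mathcal I-\Psi)(S,\theta\lambda)\le\eta'kN,\qquad\frac d{ds}(\mathcal I-\Psi)(S+sI,\lambda)\le\eta'kN.\tag{17}$$

Integrating the first inequality gives $\mathcal I-\Psi\le\eta kN$.

For the other direction, note that with features $S+\bar sI$ we have $E_e\le2/\bar s$, whatever the precisions are. Discarding the entries and then using (16),

$$\mathcal I(S+\bar sI,\lambda)\ge\mathcal I(S+\bar sI,0)=\Psi(S+\bar sI,0)\ge\Psi(S+\bar sI,\lambda)-\kappa kN/\bar s.$$

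Integrating the second inequality of (17) over $[0,\bar s]$ now gives

$$(\mathcal I-\Psi)(S,\lambda)\ge-(\kappa/\bar s+\bar s\eta')kN\ge-\eta kN.\qquad\square$$

### Proof of Theorem 1

For $0\le\theta\le1$, put $\lambda(\theta)=\sigma^{-2}\mathbf 1_\Omega+\theta w$. These instances are $(\kappa^2,\kappa^2\rho)$-admissible. The upper bound follows from Lemma 2 and (9) at $\theta=0$.

For the lower bound, let $Q(\theta)$, $\mathcal I(\theta)$ and $\Psi(\theta)$ refer to $\lambda(\theta)$. Since $|\partial\tau_e/\partial\lambda_e|\le1$, the partial derivative of each $\mathcal G_v$ in $\theta$ has norm at most $\kappa$. Lemma 4 therefore gives $|Q(\theta)-Q(0)|\le C\theta\sqrt{kN}$, and hence

$$\sum_ew_e\,|E_e(Q(\theta))-E_e(Q(0))|\le C\theta kN.$$

As $w$ vanishes on $\Omega$, (16) now implies

$$\Psi(\theta)-\Psi(0)\ge\frac\theta2\sum_ew_eE_e(Q(0))-C\theta^2kN.$$

Additional observations cannot increase a minimum mean squared error. The I-MMSE identity therefore gives

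$$\mathcal I(\theta)-\mathcal I(0)\le\frac\theta2\sum_ew_e\operatorname{mmse}(R_e),$$

where the right side refers to the original model. Combining the last two displays with Lemma 3,

$$\sum_ew_e\operatorname{mmse}(R_e)\ge\sum_ew_eE_e(Q(0))-(C\theta+4\eta/\theta)kN.$$

Choose $\theta$ and then $\eta$ so that the last bracket is at most $\epsilon$. □

### Proof of Corollary 1

Take $w_e=k/n$ off $\Omega$. This adds at most $k$ to each row and column sum, and $O(k^2/n)=o(k)$ to each overlap. Apply Theorem 1 and divide by $kn$. The observed entries form a fraction $O(k/n)$ of the matrix, so predicting them by zero affects the error by $o(1)$. Finally, the average of $E_{ij}$ over all entries is $1-\langle\bar Q_{\rm row},\bar Q_{\rm col}\rangle$. □

### Proof of Theorem 2

In (a), we add independent noise to make the noise level exactly $\sigma_0$. By Corollary 1, it then suffices in both parts to bound the average of $E_{ij}$. Since $Q$ is monotone in $S$, we may take $S_v=sI$, with $s=s_-$ in (a) and $s=s_+$ in (b). Then $Q_v=q_vI$. With $h_v=q_v/(1-q_v)$, equation (2) reads

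$$k(h_v-s)=\sum_{l\in\partial v}\frac{q_l}{\sigma^2+E_{vl}},\qquad E_{vl}=1-q_vq_l.\tag{18}$$

*Part (a).* Define the share of entry $(v,l)$ received by $v$ as

$$a_{vl}=\frac{q_l}{h_v(\sigma^2+E_{vl})},\qquad\text{so that}\qquad\sum_{l\in\partial v} a_{vl}=k\Big(1-\frac s{h_v}\Big).$$

Fix $0<\eta<1/2$, and consider the levels $L=\eta^{-r}$ for $1\le r\le\lceil1/\eta\rceil$. Choose $\sigma_0$ so that $\sigma_0^2(1+L)\le\eta$ at every level. Suppose that $h_v<L$. We need two estimates.

First, $q_l/h_v+q_v/h_l=q_l/q_v+q_v/q_l-q_v-q_l\ge2-q_v-q_l\ge E_{vl}$. Also $E_{vl}\ge1/(1+L)$. Hence

$$a_{vl}+a_{lv}\ge\frac{E_{vl}}{\sigma_0^2+E_{vl}}\ge1-\eta.\tag{19}$$

Second, if $h_l\ge L/\eta$, then

$$\frac1{a_{vl}}=h_v\Big(\sigma_0^2+\frac{1+\sigma_0^2}{h_l}+\frac1{1+h_v}\Big)\le1+2\eta.\tag{20}$$

Apply the deficiency form of Hall's theorem to $k$ copies of each item. It shows that $kN-\delta kn$ distinct observed entries can each be assigned to their row or their column, with at most $k$ assigned to any item.

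Call an assigned entry *bad* for $L$ if the larger of its two values of $h$ lies in $[L,L/\eta)$. These intervals are disjoint, so some level has at most $\eta kN$ bad entries. Fix that level, and let $A=\{v:h_v<L\}$.

At least $k|A|-\delta kn$ entries are assigned to $A$. By (19) and (20), each of them that is not bad contributes at least $1-2\eta$ to the total share of $A$. Therefore

$$k|A|-ks\sum_{v\in A}\frac1{h_v}\ge k|A|-\delta kn-3\eta kN.$$

Outside $A$ we have $1/h_v\le\eta$. Since $E_{ij}\le1/h_i+1/h_j$ and $N=2n$,

$$\frac1{n^2}\sum_{i,j}E_{ij}\le\frac1n\sum_v\frac1{h_v}\le\frac\delta s+\frac{6\eta}s+2\eta.$$

Taking $\eta$ small proves (a).

*Part (b).* Let $A$ attain the maximum in the definition of $\delta$. Multiply (18) by $1-q_v$ and sum over $v\in A$. The left side becomes $k|A|-k(1+s)\sum_{v\in A}(1-q_v)$. On the right, each entry of $\Omega(A)$ contributes at most one, because $(1-q_v)q_l+(1-q_l)q_v\le E_{vl}$.

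Hence the average of $1-q_v$ over all $2n$ items is at least $x=\delta/(2+2s)$. By the arithmetic–geometric mean inequality and $\delta\le2$,

$$1-\bar q_{\rm row}\bar q_{\rm col}\ge1-(1-x)^2\ge\frac\delta{1+s}\Big(1-\frac1{2+2s}\Big)\ge\frac\delta{2+s}.\qquad\square$$
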